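\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bX}{{\bf X}}

\begin{document}

\title{Identifying Markov dynamics from the sequential motifs of natural visibility graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sequential motif profile of a natural visibility graph (VG) is known to separate some stochastic processes that horizontal visibility cannot tell apart. Here we solve the inverse problem for regular chains: stationary Markov processes of finite order with positive continuous densities and an exponential tightness condition. This class contains every white noise with a continuous distribution, Gaussian red noise and a broad family of noisy maps. We prove that two regular chains with the same VG motif profiles of all sizes have the same law, up to scale and offset, provided that both are of first order or that one is unbounded above. Under either hypothesis, a regular chain is time reversible if and only if all its profiles are mirror symmetric. The hypothesis cannot be dropped: every continuous white noise that is bounded above shares all its profiles with an irreversible regular chain of second order. No fixed motif size suffices, even for white noise.
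\end{abstract}

\maketitle

\section{Introduction}

Visibility algorithms \cite{vg,hvg} map a time series into a graph, so that its dynamics can be described and classified with the tools of network science. The map replaces real numbers by the presence or absence of edges, and it is natural to ask how much of the dynamics survives.

In this context, Iacovacci and Lacasa introduced sequential motifs, the subgraphs spanned by consecutive nodes, and the profile of their frequencies \cite{IL1}. For the horizontal visibility graph (HVG), all continuous white noises have the same profile. For the natural visibility graph (VG), the same authors computed the profile of size four for Markov processes. They found different values for Gaussian, uniform, exponential and power-law noise, and noted that time reversibility forces mirror motifs to be equally frequent \cite{IL2}. These findings leave the converse questions open. Can two different noises, or two different Markov dynamics, have the same VG? Can an irreversible process have a symmetric one? The second question also concerns the irreversibility tests of \cite{irr1,irr2}, which check necessary conditions for reversibility. Related work recovers a canonical HVG from its degree sequence \cite{unigraph}, and shows that some ordinal patterns \cite{BP} of an integrated series depend on the distribution of its increments \cite{walks}. We know of no earlier result that recovers a process in a nonparametric class from its VG.

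In this paper we answer both questions for Markov chains that satisfy two regularity conditions. If the chains are of first order, or one of them is unbounded above, equality of all profiles forces equality of the processes up to a change of units. For white noise we assume only that the distribution has no atoms. We also show that the conclusion fails for second-order chains that are bounded above.

The proof uses rare motifs as measuring instruments. A long low stretch of data followed by a higher plateau acts as a sundial: the length of the shadow cast by the plateau gives the height of a later datum. The difficulty is that a graph cannot prescribe heights, and conditioning on a rare motif may drive the series to values about which we know nothing. We control this by stopping a nested family of graph events at a time when its probability touches an exponential curve.

The paper is organized as follows. Section II gives the definitions and the main theorem. Section III contains the proof and its consequences for noise characterization and time reversal. Section IV shows the limits of identifiability, and Section V concludes.

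\section{Visibility graphs, motif profiles and regular chains}

In the VG of a series $(x_t)$, nodes $i<j$ \emph{see} each other, or are adjacent, if every point $(k,x_k)$ with $i<k<j$ lies strictly below the chord from $(i,x_i)$ to $(j,x_j)$. A \emph{motif} of size $n$ is the graph on $n$ consecutive nodes, labelled in time order. For a stationary process $X$, the \emph{profile} ${\bf Z}^n(X)$ is the vector of probabilities of these motifs \cite{IL1,IL2}. Knowing ${\bf Z}^n(X)$ for all $n$ is the same as knowing the law of the whole VG. The graph is unchanged by an \emph{increasing affine map} $x\mapsto ax+b$, $a>0$, so we can hope to recover $X$ only up to such a map.

A stationary real-valued Markov chain $X$ of order $r$ is called \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] There is a locally finite measure $\lambda$ without atoms, with support $S\subset\mathbb R$, such that $(X_0,\dots,X_r)$ has a continuous positive density $f$ on $S^{r+1}$ with respect to $\lambda^{\otimes(r+1)}$. The two functions $\int f\,\lambda(dx_0)$ and $\int f\,\lambda(dx_r)$ are finite and continuous on $S^r$.
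\item[(R2)] There are a constant $C_0\ge1$ and a continuous function $W\geq0$, with $W(x)\to\infty$ as $|x|\to\infty$, such that $E\exp\sum_{t=1}^nW(X_t)\le C_0^n$ for all $n$.
\end{itemize}
Condition (R2) is an exponential tightness condition of Donsker--Varadhan type \cite{DV}, and is automatic when $S$ is bounded. Regularity is preserved by time reversal, by affine maps, and by regarding a chain of order $r$ as one of order $r+1$. We call $X$ \emph{unbounded above} if $\sup S=\infty$. The following families are regular.
\begin{itemize}
\item Every \emph{continuous white noise}, that is, every i.i.d.\ sequence whose marginal $\mu$ has no atoms. Take $\lambda=\mu$, $f=1$, and $W$ growing slowly enough. No density or moment is needed.
\item Every stationary chain on $[a,b]$ with a continuous positive transition density.
\item Every stationary noisy map
\begin{equation}\label{map}
X_t={\cal H}(X_{t-r},\dots,X_{t-1})+\xi_t,
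\end{equation}
where ${\cal H}$ is continuous and $|{\cal H}(z)|\le a_0+\sum_ia_i|z_i|$ with $a_i\ge0$ and $\sum_{i=1}^r a_i<1$. The i.i.d.\ innovations must have a bounded, continuous, positive density, and $Ee^{\epsilon|\xi|}<\infty$ for some $\epsilon>0$. This includes Gaussian red noise.
\end{itemize}
In the last case the stationary density is an average of $r$-step transition densities, which are uniformly bounded, continuous and positive. This gives (R1). Iterating the bound on ${\cal H}$ gives $\sum_{t=1}^n|X_t|\le\sum_sd_s(a_0+|\xi_s|)$ with $0\le d_s\le c$ and $\sum_sd_s=cn$, where $c=(1-\sum_{i=1}^r a_i)^{-1}$. Jensen's inequality then gives (R2) with $W(x)=\epsilon|x|/c$.

\subsection{Main result}

\begin{theorem}\label{main}
Let $X$ and $Y$ be regular chains. Suppose that both are of first order, or that at least one is unbounded above. Then ${\bf Z}^n(X)={\bf Z}^n(Y)$ for all $n$ if and only if the process $Y$ has the same law as $aX+b$ for some $a>0$ and $b\in\mathbb R$.
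\end{theorem}

No such statement can hold for the HVG or for ordinal patterns, since these are invariant under every increasing map.

\section{Theory for inverting the VG motif profile}

Only the forward implication needs proof. From now on $X$ and $Y$ are regular chains of a common order $r$ with the same profiles. Estimates written for $X$ apply also to $Y$, whose associated objects carry a prime. The constants $C$ and $a$ may change from line to line.

\subsection{Conditioning on rare events}

Write $\bX_t=(X_{t-r+1},\dots,X_t)$ for the state and $|\cdot|$ for the maximum norm. Let $P_z$ and $P_\alpha$ be the laws of the chain started from a state $z$ or a distribution $\alpha$, and let ${\cal P}$ be its transition operator. Condition (R1) has two consequences.
\begin{itemize}
\item[(F1)] The transition density is bounded above and below on bounded sets. Hence, for $|z|\le M$, the $P_z$-law of $\bX_r$ on $\{|\bX_r|\le M\}$ is within a factor $C_M$ of the stationary law. Also, if $I$ is a bounded interval with $\lambda(I)>0$, the chain stays in $I$ for $n$ steps with probability at least $a\kappa^n$. Here $\kappa\in(0,1)$ depends on $I$, and $a>0$ is uniform over bounded sets of initial states.
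\item[(F2)] The $P_z$-law of $(X_1,\dots,X_n)$ is equivalent to $\lambda^{\otimes n}$ and, by Scheff\'e's lemma, is continuous in $z$ in total variation. In particular, ties and collinear triples have probability zero.
\end{itemize}

Put $w(z)=r^{-1}\sum_iW(z_i)$ and $\omega(M)=\inf_{|z|>M}w(z)$, so that $\omega(M)\to\infty$. Define
\[
V(z)=\sum_{n\ge0}(2C_0)^{-n}E_z\exp\sum_{t=0}^nw(\bX_t).
\]
This function is lower semicontinuous and has finite stationary mean by (R2). It satisfies $V\ge e^w$ and ${\cal P}V\le2C_0e^{-w}V$. We call $\alpha$ \emph{admissible} if $\alpha(V)<\infty$. For every $\delta>0$ there is a constant $C_\delta$ such that
\begin{equation}\label{drift}
{\cal P}^{r+1}V\le\delta V+C_\delta .
\end{equation}
Indeed, for $|z|>M$ the left side is at most $(2C_0)^{r+1}e^{-\omega(M)}V(z)$. For $|z|\le M$, write it as $E_z[{\cal P}V(\bX_r)]$. The part with $|\bX_r|>M$ obeys the same bound, and the rest is bounded by a constant by (F1).

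Let $E_0\supset E_1\supset\cdots$ be events such that $E_t$ depends on the history up to time $t$. The history may include auxiliary randomness, provided that the chain keeps its transition law. Put $\pi_t=P_\alpha(E_t)$ and assume $\pi_0=1$. For $q\in(0,1)$, call $T$ a \emph{$q$-peak} if $\pi_tq^{-t}\le\pi_Tq^{-T}$ for all $t\le T$. This choice of times is borrowed from Pliss's lemma \cite{Pliss}.

\begin{lemma}\label{peak}
Let $\alpha$ be admissible. There is a constant $C$, depending only on the chain, $q$ and $\alpha(V)$, such that for every $q$-peak $T$ and $0\le d\le T$,
\[
E_\alpha[V(\bX_{T-d});E_{T-d}]\le Cq^{-d}\pi_T .
\]
In particular, if an event $H$ has probability at most $\eta V(\bX_{T-d})$ given the history up to time $T-d$, then
\begin{equation}\label{back}
P_\alpha(H\mid E_T)\le C\eta q^{-d}.
\end{equation}
For fixed $\alpha$ and $q$, the laws of $\bX_T$ given $E_T$, over all such families and peaks $T\geq1$, are tight. Their limit points are admissible, and under them the last coordinate has no atoms.
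\end{lemma}

\begin{proof}
Put $k=r+1$ and $v_t=q^{-t}E_\alpha[V(\bX_t);E_t]$. Equation (\ref{drift}) with $\delta=q^k/2$ gives $v_t\le v_{t-k}/2+C\pi_Tq^{-T}$ for $k\le t\le T$. For $t<k$ we have $v_t\le(2C_0/q)^k\alpha(V)$. Since $\pi_Tq^{-T}\ge1$, it follows that $v_t\le C\pi_Tq^{-T}$ for all $t\le T$. This is the first claim, and (\ref{back}) follows from $E_T\subset E_{T-d}$. The case $d=0$ gives tightness and admissibility. Finally, for an interval $J\subset[-M,M]$, splitting according to whether $|\bX_{T-1}|>M$ gives
\[
P_\alpha(X_T\in J\mid E_T)\le Cq^{-1}e^{-\omega(M)}+q^{-1}C_M\lambda(J),
\]
which excludes atoms.
\end{proof}

\begin{lemma}\label{rare}
For all $\rho,A>0$ there are $M,\eta>0$ such that, for all large $n$ and all $z$, each of the following events has $P_z$-probability at most $V(z)e^{-An}$:
\begin{itemize}
\item[(i)] $|\bX_t|>M$ for at least $\rho n$ times $t\in[0,n]$;
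\item[(ii)] $X_t+\eta t$ or $-X_t+\eta t$ is nondecreasing along some set of at least $\rho n$ times in $[1,n]$.
\end{itemize}
\end{lemma}

\begin{proof}
By Markov's inequality, event (i) has probability at most $(2C_0)^nV(z)e^{-\omega(M)\rho n}$.

For (ii), take $M$ from (i) with $\rho/16$ and $A+1$, and assume that the corresponding event does not occur. Let $\bar X_t$ be $X_t$ clipped to $[-M,M]$. Clipping preserves the monotonicity in (ii). So along the times $t_1<t_2<\cdots$ of the set, $\bar X$ has total variation at most $2M+2\eta n$. For small $\eta$ and large $n$, at most $\rho n/4$ of its steps exceed $\sqrt\eta$. Hence at least $\rho n/2$ indices $i$ satisfy
\[
|\bX_{t_{i+1}-1}|\le M,\qquad |X_{t_{i+1}}|\le M,\qquad |X_{t_{i+1}}-\bar X_{t_i}|\le\sqrt\eta .
\]
Given the past, this has probability at most $\delta(\eta)$, and $\delta(\eta)\to0$ because $\lambda$ has no atoms. There are at most $3^n$ choices of the times and indices, and $3^n\delta(\eta)^{\rho n/2}\le e^{-(A+1)n}$ for small $\eta$.
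\end{proof}

\begin{lemma}\label{barrier}
Fix admissible laws $\alpha_1,\alpha_2$, numbers $\rho>0$ and $y_0>\inf S$, and numbers $y_1<y_2$ with $\lambda(y_1,y_2]>0$. Consider barriers $y_0\le u_t\le v_t$, $1\le t\le n$, such that $u_t\le y_1$ and $v_t\ge y_2$ for at least $\rho n$ times. Uniformly over such barriers,
\[
\frac{P_{\alpha_1}(X_t\le u_t\text{ for all }t\le n)}{P_{\alpha_2}(X_t\le v_t\text{ for all }t\le n)}\longrightarrow0\qquad(n\to\infty).
\]
\end{lemma}

\begin{proof}
Call the two events $\Omega_u\subset\Omega_v$. Fix a bounded interval $I$ below $y_0$ with $\lambda(I)>0$. By (F1), $\Omega_u$ has probability at least $a\kappa^n$ under either initial law. In comparison, the events of Lemma \ref{rare} with large $A$ are exponentially negligible.

We first change the initial law. Given $\epsilon>0$, outside a negligible event there is a time $s\in[r,\epsilon n]$ with $|\bX_s|,|\bX_{s+r}|\le M$. The chain started from $\alpha_2$ stays in $I$ up to time $s$ with probability at least $a\kappa^s$. By (F1), it then reproduces any continuation with $|\bX_{s+r}|\le M$ at the cost of a constant factor. Hence $P_{\alpha_1}(\Omega_u)\le Cn\kappa^{-\epsilon n}P_{\alpha_2}(\Omega_u)$. Since $\epsilon$ is arbitrary, $P_{\alpha_1}(\Omega_u)\le e^{o(n)}P_{\alpha_2}(\Omega_u)$.

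We now raise the barrier. Among the $\rho n$ special times, choose a set $D\subset(r,n-r]$ of at least $\rho n/(2r+2)$ times that are more than $r$ apart. Call $t\in D$ good if $|X_s|\le M$ whenever $|s-t|\le r$. Take $M$ so large that $[-M,M]$ meets $(y_1,y_2]$ in positive measure, and that at least half of $D$ is good outside a negligible event. Condition on the initial state, on the values at times outside $D$, and on which values in $D$ fall outside $[-M,M]$ and what they are. This determines the good times, and the remaining values are independent by the Markov property. At a good time the conditional law is comparable to $\lambda$ on $[-M,M]$. So the probability of $X_t\le u_t$ is at most $1-c$ times that of $X_t\le v_t$, for a fixed $c>0$. Thus $P_{\alpha_2}(\Omega_u)\le(1-c)^{|D|/2}P_{\alpha_2}(\Omega_v)$, up to a negligible term.
\end{proof}

\subsection{Matched models}

We shall show in stages that the graph gives access to more information than its edges. A \emph{model} for $X$ is a joint law of an admissible initial state and a parameter $\theta$, after which the chain evolves as usual. A model may carry \emph{marks} of three kinds.
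\begin{itemize}
\item A \emph{level} $b$: the mark at time $t$ tells whether $X_1,\dots,X_t\le b$.
\item A \emph{light} of slope $c$: the mark tells whether node $t$ is \emph{lit}, meaning that $X_t+ct>X_s+cs$ for all $0\le s<t$. Other nodes are \emph{dark}, and node $0$ counts as lit. Lit nodes are the records with linear drift of \cite{BR}.
\item A \emph{ruler} above $b$: the mark is $\max(b,X_1,\dots,X_t)$.
\end{itemize}
The numbers $b$ and $c$ are components of $\theta$, and may differ between the two chains. An event is \emph{observable by time $t$} if it is determined by the graph and marks up to time $t$, together with independent coin tosses. Models for $X$ and $Y$ are \emph{matched} if the graph and marks have the same joint law in both. By hypothesis, the stationary chains without marks are matched. In matched models, a nested family of observable events has the same probabilities, and so the same peaks, for both chains.

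\begin{lemma}[Restart]\label{restart}
Take matched models and fix $q$. For each $n$, take a nested family of observable events with a $q$-peak $T_n$. Condition on $E_{T_n}$ and shift time by $T_n$. Suppose that each chain has a tight sequence of parameters $\theta_n$, determined by its history up to $T_n$, with the following property. For each $t$, the marks of the shifted series at time $t$, computed with $\theta_n$, are given up to an error tending to zero in probability by a quantity observable by time $T_n+t$. Suppose that this quantity is defined in the same way for both chains.

Then, along a subsequence, the laws of $(\bX_{T_n},\theta_n)$ and of their counterparts for $Y$ converge to matched models. Moreover, if bounded measurable functions $g,g'$ satisfy
\begin{equation}\label{terminal}
E[g(X_t);O]=E[g'(Y_t);O]\quad\text{for all }t\ge1\text{ and all }O\text{ observable by time }t
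\end{equation}
in the old models, then they do so in the new ones.
\end{lemma}

\begin{proof}
Lemma \ref{peak} gives convergent subsequences with admissible limits. Conditioning on $E_{T_n}$ divides both sides of (\ref{terminal}) by the same number. Given its history, the shifted series is the chain started from $\bX_{T_n}$. By (F2), the expectation of $g(X_t)$ times a bounded continuous function of the graph and marks up to time $t$ is continuous in the initial state and the parameter. So (\ref{terminal}) passes to the limit. The case $g=g'=1$ is the matching.
\end{proof}

Below, ``with high probability'' means with conditional probability tending to one, given $E_{T_n}$.

\subsection{A distant light source}

The first construction is needed only when a marginal has a heavy right tail.

\begin{proposition}\label{light}
Suppose that $Ee^{\gamma X_0}=\infty$ or $Ee^{\gamma Y_0}=\infty$ for some $\gamma>0$. Then there are matched models with a light whose random slope lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$.
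\end{proposition}

\begin{proof}
By symmetry assume the hypothesis for $X$. We work with the stationary chains and number the nodes from $0$.

There are arbitrarily large even $h$ with $P(X_0>h)\ge e^{-2\gamma h}$. By Lemma \ref{rare}(i), with probability at least $e^{-2\gamma h}/2$ we have both $X_0>h$ and $|\bX_\tau|\le M$ for some $\tau\le h/2$. Let $s\in[0,\tau]$ maximize $X_s+s$, and put $n=\lfloor X_s\rfloor\ge h/2$. Since $\sum n^{-2}<\infty$, some value of $(s,\tau,n)$ has probability at least $e^{-Cn}$. After shifting time by $s$, we obtain arbitrarily large $n$, and $\tau\le n$, such that with probability at least $e^{-Cn}$,
\[
n\le X_0<n+1,\qquad X_k\le X_0-k\quad(0\le k\le\tau),\qquad|\bX_\tau|\le M .
\]

Choose bounded intervals $I_-$ and $I_+$ of positive measure, with $I_+$ shorter than $1/10$ and $\inf I_+>\sup I_-+1$. Continue the series up to time $5n$ with values in $I_+$, except for values in $I_-$ at the odd times of $[2n,3n]$. This costs another exponential factor. For $t\in[2n,5n]$, the chord from $0$ to $t$ then has slope between $-0.6$ and $-0.15$. Therefore node $t$ sees node $0$, unless $t$ is an odd time of $[2n,3n]$, in which case it does not.

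Let $E_t$ be the graph event that the nodes in $[2n,t]$ follow this visibility pattern. We have shown that $\pi_{5n}\ge e^{-Cn}$. Put $q=e^{-C}$ and let $T$ maximize $\pi_tq^{-t}$ over $t\le5n$. Then $T\ge4n$.

Now consider either chain given $E_T$, and write $\gamma_t=(X_0-X_t)/t$. Since $\pi_T\ge e^{-Cn}$, Lemma \ref{rare}(i) gives with high probability an odd $t\in(2n,3n]$ with $|X_{t-1}|,|X_t|\le M$, for a suitable $M$. Node $t-1$ sees $0$ and node $t$ does not, so $\gamma_{t-1}\le X_{t-1}-X_t\le2M$. Hence $X_0\le7Mn$.

If $X_0\le\eta n$, then $\gamma_{t-1}\le\eta$ for large $n$. The numbers $\gamma_s$ decrease along the nodes that see $0$, so $X_{s+1}>X_s-\gamma_s\ge X_s-\eta$ for $3n<s<4n$. For small $\eta$, Lemma \ref{rare}(ii) excludes this with high probability. So $c=X_0/T$ lies in $[\eta/5,2M]$ with high probability.

Finally, node $T$ sees $0$. Therefore node $T+t$ sees $0$ if and only if
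\[
X_{T+t}>X_{T+s}-(t-s)\gamma_{T+s}\qquad\text{for all }0\le s<t.
\]
As $\gamma_{T+s}-c\to0$ in probability, Lemma \ref{restart} applies.
\end{proof}

\subsection{Horizontal levels}

The next result is the core of the proof. It extracts a horizontal line of sight, at a definite height, from events that mention no heights.

\begin{proposition}\label{levels}
For every $\beta>\inf S$ there are matched models with two deterministic levels, $\inf S<b_2<b_1\le\beta$ for $X$ and $\inf S'<b_2'<b_1'<\infty$ for $Y$. They satisfy $\lambda(b_i-\delta,b_i)>0$ and $\lambda'(b_i'-\delta,b_i')>0$ for all $\delta>0$.
\end{proposition}

\begin{proof}
We show how to add one level below given numbers $\beta>\inf S$ and $\beta'>\inf S'$, and we do this twice. In the second round we take $\beta<b_1$ and $\beta'<b_1'$, and keep the first level. Each round starts from matched models and a nested family of observable \emph{guard} events $G_t$, chosen as follows.
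\begin{itemize}
\item[(a)] In the second round, use the models from the first. Let $G_t$ be the event that the first level has not been exceeded by time $t$.
\item[(b)] In the first round, if $Ee^{\gamma X_0}$ and $Ee^{\gamma Y_0}$ are finite for all $\gamma>0$, use the stationary chains. Let $G_t$ be the sure event.
\item[(c)] In the remaining case use Proposition \ref{light}. At the $L$-th node of each run of dark nodes, discard the realization with probability $1-1/L$. A run of length $L$ thus survives with probability $1/L!$. Let $G_t$ be the event of surviving up to time $t$.
\end{itemize}
Choose a bounded interval $I$ with $\sup I<\beta$ and $\lambda(I)>0$, shorter than $c_1$ in case (c). In that case a path that stays in $I$ becomes lit, and remains lit, after a time bounded in terms of the height of the last lit node. So in every case, staying in $I$ and passing the guard for $t$ steps has probability at least $a\kappa^t$. Do the same for $Y$, and fix $q<\min(\kappa,\kappa')$.

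\emph{Step 1: the events.} Let $N_s$ be the number of edges of the upper convex hull of the points $(t,X_t)$, $1\le t\le s$. This number can be read from the graph, because the hull vertex preceding $s$ is the leftmost neighbour of $s$. For $j\le N_s$, the next point keeps the first $j$ hull edges if and only if it lies below the line through the $j$-th edge. This happens if and only if $N_{s+1}\ge j+1$. For a large even $m$ put
\[
E_t=G_t\cap\{N_s\ge\lfloor s/m\rfloor+1\text{ for all }m\le s\le t\}.
\]
On $E_t$ the hull has at least $t/m$ vertices, and their heights first rise and then fall. By Lemma \ref{rare}(ii), $\pi_t$ decays faster than every exponential. Let $T$ maximize $\pi_tq^{-t}$ over \emph{all} $t\ge0$. For $t<m$ we have $\pi_t\ge a\kappa^t$, so $T\to\infty$ as $m\to\infty$.

Put $j=\max(1,\lfloor T/m+1/2\rfloor)$. On $E_T$, let $\ell$ be the line through the $j$-th hull edge at time $T$, and let $\sigma$ be its slope. This line lies on or above all the points up to time $T$. If $j\ge2$, the first $j-1$ edges have been fixed since time $(j-1)m-1$. Hence the left endpoint $u$ of the $j$-th edge satisfies
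\[
T-u\ge d_m:=\min(m/2,T-1)\longrightarrow\infty .
\]
The event that the next $J$ points lie below $\ell$ is observable, since it says that $N_{T+i}\ge j+1$ for $1\le i\le J$. For $J\le m/2$, this event and the guard together imply $E_{T+J}$. The choice of $T$ therefore gives
\begin{equation}\label{forward}
P\big(G_{T+J},\ X_{T+i}<\ell(T+i)\text{ for }1\le i\le J\ \big|\ E_T\big)\le q^J .
\end{equation}

\emph{Step 2: the line does not descend steeply.} Fix $\epsilon>0$. We claim that for every $A$, all large $d$ and all $T>d$,
\begin{equation}\label{source}
P(X_{T-d}>\epsilon d\mid E_T)\le C(e^{-A}q^{-2})^d .
\end{equation}
In case (a) this is trivial.

In case (b), outside the event of Lemma \ref{rare}(i) there is a time $s\le d-r$ with $|\bX_s|,|\bX_{s+r}|\le M$. By (F1) and the moment assumption,
\[
P_z(X_d>\epsilon d)\le V(z)e^{-(A+1)d}+dC_MP(X_0>\epsilon d)\le V(z)e^{-Ad}.
\]
If $2d\le T$, apply (\ref{back}) at time $T-2d$. If $2d>T$, use stationarity and $\pi_T\ge q^T\ge q^{2d}$.

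In case (c), put $d'=\lfloor\min(1,\epsilon/(2c_2))\,d\rfloor$. If $X_{T-d}>\epsilon d$, every lit node among the next $d'$ has height above $\epsilon d/2$. By Lemma \ref{rare}(i), for any $\rho>0$ we may assume that at most $\rho d$ of them are lit. The others then form at most $\rho d+1$ dark stretches, of total length at least $d'-\rho d$. Since $1/L!\le e^RR^{-L}$ for $R\ge1$, these survive with probability at most $e^{R(\rho d+1)}R^{-(d'-\rho d)}$. This is below $e^{-Ad}$ if we choose first $R$ large and then $\rho$ small. Now apply (\ref{back}) at time $T-d$. This proves (\ref{source}).

Take $A$ large and sum (\ref{source}) over $d\ge d_m$. With high probability $X_u\le\epsilon(T-u)$. Also $\sigma\ge(X_T-X_u)/(T-u)$, and $X_T$ is tight. Hence $\sigma\ge-2\epsilon$ with high probability, for every $\epsilon>0$.

\emph{Step 3: the line is low and horizontal.} By Lemma \ref{peak}, $\bX_{T-d}$ is tight for each fixed $d$. In case (c), the last $d$ nodes are all dark with conditional probability at most $Cq^{-d}/d!$, by (\ref{back}). So the length of the current dark run and the height of the last lit node are also tight. Thus for every $\epsilon>0$ there is $a_\epsilon>0$ with the following property. On histories of conditional probability at least $1-\epsilon$, the next $J$ values stay in $I$ and pass the guard with probability at least $a_\epsilon\kappa^J$, for every $J$.

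If $\ell(T)>\beta$, then by Step 2 such a continuation stays below $\ell$ when $J$ is fixed and $m$ is large. Equation (\ref{forward}) gives
\[
\limsup_{m\to\infty}P(\ell(T)>\beta\mid E_T)\le\epsilon+(q/\kappa)^J/a_\epsilon .
\]
Letting $J\to\infty$ and then $\epsilon\to0$, we find that $X_T\le\ell(T)\le\beta$ with high probability.

Suppose that $\ell(T)\le\beta$ and $\sigma>\epsilon$. Then $X_{T-i}\le\beta-\epsilon i$ for $0\le i<T$, so for large fixed $d$ at least half of the last $d$ values are below $-M$. By Lemma \ref{rare}(i) and (\ref{back}), this has conditional probability at most $C(e^{-A}/q)^d$. Hence $\sigma\to0$ in probability.

Lemma \ref{restart} now gives matched models with a random level $B$, the limit of $\ell(T)$. We drop the light in case (c) and keep the old level in case (a). We have $X_0\le B\le\beta$, and $X_0$ has no atoms by Lemma \ref{peak}. So $B>\inf S$ almost surely.

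\emph{Step 4: making the level deterministic.} Replace $B$ by $\inf\{x:\lambda(x,B]=0\}$. This almost surely leaves the marks unchanged. Let $b$ be the essential supremum of $B$. Then $\inf S<b\le\beta$, and $\lambda(b-\delta,b)>0$ for every $\delta>0$.

Let $E_t$ now be the event that $B$ has not been exceeded by time $t$. By (F1), $\pi_tq^{-t}\to\infty$ for a small enough new choice of $q$, so there are infinitely many peaks. Given a small $\delta>0$, choose $\delta'\in(0,\delta)$ with $\lambda(b-\delta,b-\delta']>0$. Apply Lemma \ref{barrier} with the constant barriers $b-\delta$ and $b-\delta'$, and with the initial laws conditioned on $B\le b-\delta$ and on $B>b-\delta'$. It shows that $P(B\le b-\delta\mid E_t)\to0$. The same holds for $Y$, and a further restart completes the round.
\end{proof}

\subsection{A sundial}

\begin{proposition}\label{dial}
For every $\beta>\inf S$ there are an increasing affine map $\phi$, a number $b\in(\inf S,\beta)$, and matched models for $X$ and $\phi(Y)$ with a ruler above $b$. Any identity (\ref{terminal}) that holds for the stationary chains $X$ and $Y$ also holds in these models.
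\end{proposition}

\begin{proof}
Take levels from Proposition \ref{levels} with $b_1<\beta$. Apply an increasing affine map to each chain so that its two levels become $0$ and $1$. Fix an integer $K$ so large that $b=1+2/K$ lies below the image of $\beta$. Let
\[
E_t=\{X_s\le0\text{ for }1\le s\le\min(t,Kn),\quad X_s\le1\text{ for }1\le s\le t\}.
\]
Then $\pi_t\ge a\kappa^t$ by (F1). Put $q=\kappa^{K+3}$ and let $T$ maximize $\pi_tq^{-t}$ over $t\le(K+2)n$. For large $n$, the length $L=T-Kn$ lies in $[n,2n]$.

Call $[1,Kn]$ the \emph{floor} and $(Kn,T]$ the \emph{plateau}. By Lemma \ref{barrier} there is a sequence $\delta=\delta_n\to0$ such that the following holds with high probability. Every interval of length $\delta n$ in the floor contains a value above $-\delta$, and every such interval in the plateau contains a value above $1-\delta$.

Fix $t\ge1$ and put $x=X_{T+t}$. If node $T+t$ sees the floor, let $u$ be its last neighbour there, and define the \emph{reading}
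\[
R_t=\frac{T-u}{Kn-u}.
\]
Otherwise put $R_t=b$.

Suppose that $u$ exists. The chord from $u$ to $T+t$ starts at height at most $0$. It passes above a plateau node that has height over $1-\delta$ and position at most $Kn+\delta n$. So the chord ascends, $x$ exceeds $X_{T+1},\dots,X_{T+t-1}$, and $x(Kn+\delta n-u)/(T-u)>1-\delta$. Since $x$ is tight, this gives $R_t\le x+o(1)$.

Conversely, suppose that $x>\max(b,X_{T+1},\dots,X_{T+t-1})$, and fix $y\in(b,x)$. The point $u_*=Kn-L/(y-1)$ lies in the floor, at a distance of order $n$ from its left end. Choose a node $u_0\in[u_*-\delta n,u_*]$ of height above $-\delta$. The slope from $u_0$ to $T+t$ is at most
\[
\frac{x+\delta}{T-u_*}=\frac{(x+\delta)(y-1)}{Ly},
\]
which is less than $(x-1)/(L+t)$ for large $n$, because $y<x$. The slope from any plateau node is at least $(x-1)/(L+t)$. With high probability the slopes from $T+1,\dots,T+t-1$ are larger still. So the node of $[u_0,T+t)$ with the smallest slope lies in the floor, and it sees $T+t$. Hence $u\ge u_0$ and $R_t\ge y-o(1)$.

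Together these bounds show that
\[
\max(b,R_1,\dots,R_t)-\max(b,X_{T+1},\dots,X_{T+t})\longrightarrow0
\]
in probability, for both chains. Apply Lemma \ref{restart} and return to the original units of $X$. The last assertion holds because the models were obtained from the stationary chains by finitely many restarts.
\end{proof}

\subsection{Chains that are unbounded above}

We prove Theorem \ref{main} when $X$ is unbounded above. Take the models of Proposition \ref{dial} and replace $Y$ by $\phi(Y)$. Call $t$ a \emph{record} if $X_t>\max(b,X_1,\dots,X_{t-1})$. The times and values of the records are observable. In particular $\lambda$ and $\lambda'$ are equivalent on $(b,\infty)$.

For $N\ge2r$, let $U_N\subset\mathbb R^N$ be the set of words whose last $r$ entries are records and whose last node sees all the others. We claim that
\begin{equation}\label{UN}
\text{the laws of }(X_1,\dots,X_N)\text{ and }(Y_1,\dots,Y_N)\text{ agree on }U_N .
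\end{equation}
The event $U_N$ is observable, and on it so is the final state $\bX_N$. It remains to compare the conditional laws of the slopes
\[
s_t=\frac{X_N-X_t}{N-t}>0,\qquad 1\le t<N,
\]
given $U_N$ and $\bX_N$.

Fix a small $\delta>0$ and a large $R$, and put $k=\lceil\delta^{-2}\rceil$. Choose large, rapidly increasing points $h_1<\dots<h_k$ of $S$, and set $v_i=N+\lfloor h_i/((i-\frac12)\delta)\rfloor$. Let $F$ be the event that, for each $i\le k$, node $v_i$ is a record, sees $N$, and is joined to $N$ by a chord of slope $\sigma_i\in((i-1)\delta,i\delta)$. On $U_N$ this event is observable and depends only on $X_N,X_{N+1},\dots$. It has positive probability from every state with $b<X_N\le R$: take $X_{v_i}$ within $1$ of $h_i$, and all other values after time $N$ below $b$. By the matching, it has the same probability for $Y$ from almost every such state.

On $U_N\cap F$, both $t$ and $v_i$ see $N$. So $t$ sees $v_i$ if and only if $s_t<\sigma_i$. The graph therefore determines every $\arctan s_t$ to within $2\delta$. By the Markov property, conditioning on $F$ does not change the law of the slopes given $U_N$ and $\bX_N$. Hence, for almost every final state with $X_N\le R$, the two conditional laws of $(\arctan s_t)_{t<N}$ can be coupled to within $O(\delta)$. Letting $\delta\to0$ and $R\to\infty$ proves (\ref{UN}).

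Since $S$ is unbounded above, any word of length $L\ge r$ can be completed to a word of $U_{L+r}$ by a set of continuations of positive measure. By (\ref{UN}) and (F2), $\lambda$ and $\lambda'$ are therefore equivalent on the whole line. Let $D_L>0$ be the density of the law of $(Y_1,\dots,Y_L)$ with respect to that of $(X_1,\dots,X_L)$. For $L\ge r$,
\[
D_{L+1}=D_L\,\varrho(\bX_L,X_{L+1}),
\]
where $\varrho$ is the density of the transition kernel of $Y$ with respect to that of $X$.

Take a word $(x,z)$ with $x\in S$ and $z\in S^r$. A continuation that completes it to a word of $U_{2r+1}$ also completes $z$ to a word of $U_{2r}$, and it contributes the same $r$ factors $\varrho$ in both cases. Both total densities equal $1$ by (\ref{UN}). So $D_{r+1}(x,z)=D_r(z)$ almost everywhere. With $h=D_r$, this says that in the stationary chain
\[
h(\bX_0)\,\varrho(\bX_0,X_1)=h(\bX_1)\quad\text{almost surely.}
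\]
Hence $E[h(\bX_1)\mid\bX_0]=h(\bX_0)$. Jensen's inequality for the bounded, strictly concave function $y/(1+y)$, together with stationarity, forces $h(\bX_1)=h(\bX_0)$. Thus $\varrho=1$, and the two kernels agree almost everywhere. A kernel with a positive $r$-step density has only one invariant law, so the stationary processes agree. \hfill$\square$

\subsection{First-order chains}

Now let $r=1$, with no restriction on the supports. If the values are bounded above, there are no high nodes to measure with. We use instead one sundial on each side.

Fix $\beta\in(\inf S,\sup S)$, apply Proposition \ref{dial}, and replace $Y$ by $\phi(Y)$. The stationary marginals $\mu$ and $\nu$ of $X$ and $Y$ are then equivalent on $(b,\infty)$. Put $h=d\nu/d\mu$ there. The value $X_1=x$ is observable when $x>b$. Given this value, the future does not depend on the initial law. So for almost every $x>b$, the two chains started from $x$ have the same law of the graph, and the same transition kernel on $(x,\infty)$.

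Integrating the first of these statements, we get for the \emph{stationary} chains
\[
E[h(X_1)g(X_1);O]=E[g(Y_1);O].
\]
This holds for every graph event $O$ on the nodes $1,\dots,t$, and every bounded $g$ that vanishes up to $b$ and has $hg$ bounded. For the time reversals $X^*$ and $Y^*$, it is an identity of the form (\ref{terminal}), with the pair of functions $hg$ and $g$.

The reversed chains are regular and have the same profiles as each other. Apply Proposition \ref{dial} to them, obtaining an affine map $\psi$ and a level $b^*<\beta$. Let $\zeta$ and $\zeta'$ be the laws of $X_1^*$ and $Y_1^*$ in the resulting models. They are equivalent to $\mu$ and $\nu$ respectively. Take $t=1$ in (\ref{terminal}) and in the matching. For bounded $k$ vanishing up to $b^*$, we obtain
\begin{equation}\label{two}
\int hgk\,d\zeta=\int g\,(k\circ\psi)\,d\zeta',\qquad\int k\,d\zeta=\int k\circ\psi\,d\zeta' .
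\end{equation}
The first identity says that a nonzero measure without atoms, carried by the diagonal of the plane, is also carried by the graph of $\psi$. So $\psi$ has two fixed points and is the identity. Comparing the two identities then gives $h=1$ above $\hat b=\max(b,b^*)$.

Thus the marginals agree above $\hat b$. The forward kernels agree on increasing pairs above $\hat b$, and by the same argument so do the reversed kernels. It follows that the stationary laws of $(X_1,X_2)$ and $(Y_1,Y_2)$ agree on $(\hat b,\infty)^2$.

Restoring the original units of $Y$, we have found an increasing affine map $\phi_\beta$ such that $(\phi_\beta(Y_1),\phi_\beta(Y_2))$ is within $2\mu(-\infty,\beta]$ of $(X_1,X_2)$ in total variation. Let $\beta\downarrow\inf S$. By the convergence of types theorem \cite{Bill}, if increasing affine images of a nondegenerate law converge weakly to a nondegenerate law, then the maps converge to an increasing affine map. Hence $\phi_\beta\to\phi$, and $(\phi(Y_1),\phi(Y_2))$ has the law of $(X_1,X_2)$. This law determines a stationary first-order chain, which completes the proof of Theorem \ref{main}. \hfill$\square$

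\subsection{Noise characterization and time reversal}

\begin{corollary}
\begin{itemize}
\item[(i)] Two continuous white noises have the same VG profiles of all sizes if and only if their marginals differ by an increasing affine map.
\item[(ii)] Among the noisy maps (\ref{map}) of a given order, with the assumptions stated there and centred innovations, the profiles determine ${\cal H}$ up to an increasing affine change of variable. They determine the law of $\xi$ up to the corresponding scale factor.
\item[(iii)] A regular chain that is of first order or unbounded above is time reversible if and only if every motif has the same probability as its mirror image.
\item[(iv)] If two chains satisfy the hypotheses of Theorem \ref{main} and are not related by an increasing affine map, then the limiting frequency of a single motif distinguishes them almost surely.
\end{itemize}
\end{corollary}

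\begin{proof}
Part (i) is a special case of the theorem. For (ii), ${\cal H}$ is the continuous version of the conditional mean of the next value, and $\xi$ is the residual. For (iii), mirror symmetry says that $X$ and its reversal have the same profiles. The reversal then has the law of $aX+b$, and equality of the marginals forces $a=1$ and $b=0$. The converse is immediate. For (iv), regular chains are ergodic by (F2), so motif frequencies converge to the profiles.
\end{proof}

\section{Limits of identifiability}

\subsection{Bounded variables with longer memory}

A low datum between two data near the upper bound is invisible to the rest of the series. A second-order chain can hide information there.

\begin{theorem}\label{twin}
For every continuous white noise that is bounded above, there is a time-irreversible regular chain of second order with the same marginal and the same VG profiles of all sizes.
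\end{theorem}

\begin{proof}
Let $\mu$ be the marginal and $s$ the maximum of its support. Choose $\epsilon>0$ with $\mu(-\infty,s-3\epsilon)>0$. Since $\mu$ has no atoms, there are continuous functions $g_1,g_2,g_3$ of $\mu$-mean zero, bounded by $1/2$ and not almost surely zero, with the following supports. Those of $g_1$ and $g_3$ are disjoint and lie above $s-\epsilon$, and that of $g_2$ lies below $s-3\epsilon$. Let
\[
p(x,y,z)=1+g_1(x)g_2(y)g_3(z)
\]
be the density of the next value $z$, with respect to $\mu$, given the last two values $x,y$. The law $\mu\otimes\mu$ is invariant, and $n$ consecutive values have density
\begin{equation}\label{prod}
\prod_{t=2}^{n-1}\big[1+g_1(x_{t-1})g_2(x_t)g_3(x_{t+1})\big]
\end{equation}
with respect to $\mu^{\otimes n}$. This density is at most $2^n$, so the chain is regular. It is irreversible because $p(x,y,z)$ is not symmetric in $x$ and $z$.

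Suppose that $x_t<s-3\epsilon$ and $x_{t\pm1}>s-\epsilon$. A chord from $t$ to a node at distance two or more passes the adjacent time at height at most $(x_t+s)/2<s-\epsilon$. So $t$ sees only $t\pm1$. Any chord that passes on or above both $t-1$ and $t+1$ also passes above $t$. Hence the graph does not depend on the value of $x_t$ in this range.

Expand (\ref{prod}) and integrate over the words that have a given motif. A term with factors at two consecutive times vanishes, since the supports are disjoint. In every other nonconstant term, some variable $x_t$ occurs only through $g_2(x_t)$, and its neighbours are forced above $s-\epsilon$. Integrating over $x_t$ gives zero. Only the constant term remains, and it is the probability of the motif for white noise.
\end{proof}

Together with Theorem \ref{main}, this gives a dichotomy. A continuous white noise is determined by its profiles among all regular chains, up to an increasing affine map, if and only if it is unbounded above.

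\subsection{Motifs of bounded size}

\begin{proposition}
For every $n$ there are two white noises with smooth positive densities on $[0,1]$ that are not related by an increasing affine map, but have the same profiles of all sizes up to $n$.
\end{proposition}

\begin{proof}
Let $d$ be the number of motifs of size $n$. For $\theta$ in the unit sphere of $\mathbb R^{d+1}$, consider the density
\[
f_\theta(x)=1+\frac1{2(d+1)}\sum_{i=1}^{d+1}\theta_i\cos(\pi ix).
\]
The profile ${\bf Z}^n$ is a continuous map from this sphere to $\mathbb R^d$. By the Borsuk--Ulam theorem it takes the same value at some pair $\pm\theta$. The densities $f_{\pm\theta}$ are distinct, and the only increasing affine map preserving $[0,1]$ is the identity. Profiles of smaller size are marginals of ${\bf Z}^n$.
\end{proof}

\section{Conclusions}

The VG motif profile was introduced as a feature that separates particular processes. We have shown that, when all sizes are used, it is a complete invariant up to scale and offset for regular chains that are of first order or unbounded above. In these classes it determines the marginal, the transition law and the presence of an arrow of time. In particular it determines all HVG motif and ordinal pattern probabilities, whereas these do not determine it. For chains that are bounded above, second-order memory is already enough to hide irreversibility from every statistic of the graph.

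The results concern exact profiles. The motifs used in the proof are very rare, and we obtain no bound on the length of series needed to reach a given accuracy. Deterministic maps do not satisfy (R1), and signals with measurement noise are in general not Markov, so neither is covered. Quantitative recovery and the extension to these two settings remain open.

\begin{thebibliography}{99}
\bibitem{vg} L. Lacasa, B. Luque, F. Ballesteros, J. Luque and J. C. Nu\~no, From time series to complex networks: the visibility graph, Proc. Natl. Acad. Sci. USA {\bf 105}, 4972 (2008).
\bibitem{hvg} B. Luque, L. Lacasa, F. Ballesteros and J. Luque, Horizontal visibility graphs: exact results for random time series, Phys. Rev. E {\bf 80}, 046103 (2009).
\bibitem{IL1} J. Iacovacci and L. Lacasa, Sequential visibility-graph motifs, Phys. Rev. E {\bf 93}, 042309 (2016).
\bibitem{IL2} J. Iacovacci and L. Lacasa, Sequential motif profile of natural visibility graphs, arXiv:1605.02645 (2016).
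\bibitem{irr1} L. Lacasa, A. N\'u\~nez, \'E. Rold\'an, J. M. R. Parrondo and B. Luque, Time series irreversibility: a visibility graph approach, Eur. Phys. J. B {\bf 85}, 217 (2012).
\bibitem{irr2} J. F. Donges, R. V. Donner and J. Kurths, Testing time series irreversibility using complex network methods, EPL {\bf 102}, 10004 (2013).
\bibitem{unigraph} B. Luque and L. Lacasa, Canonical horizontal visibility graphs are uniquely determined by their degree sequence, arXiv:1605.05222 (2016).
\bibitem{BP} C. Bandt and B. Pompe, Permutation entropy: a natural complexity measure for time series, Phys. Rev. Lett. {\bf 88}, 174102 (2002).
\bibitem{walks} A. Mateos Roig, L. Zunino and F. Olivares, Unveiling amplitude distributions via the ordinal language of random walks, arXiv:2607.28266 (2026).
\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time III, Comm. Pure Appl. Math. {\bf 29}, 389 (1976).
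\bibitem{Pliss} V. A. Pliss, On a conjecture of Smale, Differ. Uravn. {\bf 8}, 268 (1972).
\bibitem{BR} R. Ballerini and S. Resnick, Records from improving populations, J. Appl. Probab. {\bf 22}, 487 (1985).
\bibitem{Bill} P. Billingsley, {\it Probability and Measure}, 3rd ed. (Wiley, New York, 1995), Section 14.
\end{thebibliography}

\end{document}
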